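# A Short Proof of Uniform Concentration for Dynamic Covariance Estimation with High-Frequency Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang, Liu and Tang (2024) estimate a conditional covariance matrix by smoothing daily two-scale estimates against a conditioning variable. Their main theorem is an exponential bound for the uniform error. We give a short, self-contained proof for bounded volatility, independent sub-Gaussian noise and geometrically strongly mixing daily data. It rests on two elementary lemmas and allows a wider range of deviations. The printed statement needs three provisos, concerning boundary bias, intraday changes in the noise variance, and clustering of the conditioning variable. Examples show that it is false if any one of them is omitted. We prove a bound that needs none of them, contains an explicit correction for each, and reduces to the printed inequality when they hold.

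Keywords: Bernstein inequality; Dynamic covariance estimation; High-frequency data; Kernel smoothing; Strong mixing.

## 1 Introduction

Covariances of asset returns change with market conditions. Chen and Leng (2016) modeled this dependence by kernel smoothing. Jiang, Liu and Tang (2024), hereafter JLT, extended the approach to noisy and asynchronous high-frequency prices. They recover each day's integrated covariance with the two-scale estimator of Zhang (2011), and smooth the results against a variable such as the VIX.

The basis of their theory is their Theorem 1. Suppose there are $N$ days, about $n$ observations per day, and a bandwidth $h$. For each entry $\sigma(u)$ of the conditional covariance matrix, the theorem asserts that

$$
P\Big(\sup_{u}|\widehat\sigma(u)-\sigma(u)|\ge\epsilon\Big)\le B_1N\exp\{-B_2n^{1/3}\epsilon^2\}+B_3h^{-4}\exp\{-B_4Nh\epsilon^2\},\tag{1}
$$

provided that $\epsilon/h^2$ is large, $Nh\epsilon^2\to\infty$ and $\epsilon\log N\log\log N\to0$.

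JLT combine one concentration inequality within days with another across days, and we keep this division. The closest earlier result within days is that of Fan et al. (2012), who treat diagonal and off-diagonal entries separately. Across days, the standard tools are the two inequalities of Merlevède et al. (2009), proved by an iterated Cantor-set decomposition. Neither yields (1) directly in the stated range. The first ignores the variance and gives the exponent $Nh^2\epsilon^2$. The second gives the right exponent only for $\epsilon=O((\log N)^{-2})$, and this squared logarithm is still present in the recent work of Dedecker et al. (2026). Adamczak (2008) obtained a single logarithm for geometrically ergodic Markov chains.

We prove both ingredients directly.

Within a day, we split each sum into classes of martingale differences, a device going back to Hoeffding (1963, Section 5); see also Janson (2004). Taking residues modulo $q+1$ at lag $q$ absorbs the asynchronicity. Conditioning on the price path handles all terms that involve noise at once. One argument then covers both scales and all entries, with no polarization and no separate cross terms.

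Across days, we use a Cantor-type set and split it at its gaps, as Merlevède et al. (2009) do. Their main further task is to handle the indices outside the set, by repeating the construction and aggregating the bounds. We instead shift the gaps at random, so that every index is retained with the same probability. Jensen's inequality then leaves no remainder. The result is a variance-sensitive Bernstein inequality with a single logarithm, for bounded geometrically mixing variables. We have not found this use of random shifts in the literature.

The version of JLT available to us omits their appendix. Our comparison is therefore with the argument outlined in their Section 4.2 and with the earlier results just described.

Inequality (1) is not true under the printed conditions alone. Theorem 1(i) below holds under those conditions, read as in Section 3.1, and contains three explicit corrections. Theorem 1(ii) is exactly (1), valid up to $\epsilon=1/\log N$, when the corrections are of their usual size.

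Section 2 defines the estimator, and Section 3 states the conditions and results. Section 4 gives the counterexamples, and Section 5 concludes. The results of Section 3.2 are proved in the Appendix.

## 2 The model and the estimator

### 2.1 Overview

As in the theory of JLT, the drift is zero and the conditioning variable is scalar. The $p$ log-prices and their observations satisfy

$$
d\mathbf X_t=\boldsymbol\Sigma_t^{1/2}d\mathbf B_t,\qquad Y_{i,t}=X_{i,t}+e_{i,t}.
$$

Here $\mathbf B$ is a standard process with stationary independent increments, so it is centered with covariance $t\mathbf I_p$, and $\boldsymbol\Sigma_t$ is predictable. The filtration is $(\mathcal F_t)$. Day $k$ is the interval $((k-1)\delta,k\delta]$ and carries a variable $U_k$. The integrated covariance matrix and the target are

$$
\overline{\boldsymbol\Sigma}_k=\int_{(k-1)\delta}^{k\delta}\boldsymbol\Sigma_t\,dt,\qquad \boldsymbol\Sigma(u)=E(\overline{\boldsymbol\Sigma}_k\mid U_k=u).
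$$

Fix a pair $(i,j)$, possibly with $i=j$. We write $\sigma_t$, $\overline\sigma_k$ and $\sigma(u)$ for the corresponding entries.

### 2.2 Recovering the daily covariances

On day $k$, let $v_0=(k-1)\delta$. The refresh time $v_l$, for $l=1,\dots,m$, is the first time by which both assets have traded after $v_{l-1}$. Let $t_l$ and $t'_l$ be their last trading times up to $v_l$, and put $t_0=t'_0=v_0$. Thus

$$
t_l,\,t_l'\in(v_{l-1},v_l],\qquad l\ge1.\tag{2}
$$

Write $\Delta_l^qY=Y_{i,t_l}-Y_{i,t_{l-q}}$ and $\Delta_l^qY'=Y_{j,t'_l}-Y_{j,t'_{l-q}}$, and use the same notation for $X$ and $e$. The two-scale estimator with slow scale $Q$ is

$$
\widetilde\sigma_k=\frac{S_Q-aS_1}{Q},\qquad S_q=\sum_{l=q}^m\Delta_l^qY\,\Delta_l^qY',\qquad a=\frac{m-Q+1}{m}.\tag{3}
$$

### 2.3 Estimating the conditional covariance

With $K_h(x)=h^{-1}K(x/h)$, the estimator is

$$
\widehat\sigma(u)=\frac{\sum_{k=1}^NK_h(U_k-u)\widetilde\sigma_k}{\sum_{k=1}^NK_h(U_k-u)}.
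$$

These entries form the matrix $\widehat{\boldsymbol\Sigma}(u)$.

## 3 Theory

### 3.1 Conditions

We keep the labels of JLT and list only what we use. Their growth condition (C4) and their eigenvalue bounds are not needed. The norm $\|\cdot\|_\infty$ of a matrix is its largest absolute entry. The letters $c,C$ denote positive constants that depend only on $\delta$, $f$, $K$ and the constants in the conditions.

**(C1)** $\|\boldsymbol\Sigma_t\|_\infty\le M$, and $E(X_{i,t}-X_{i,s})^4\le C(t-s)^2$ for $s,t$ in the same day.

**(C2)** The errors $e_{i,t}$ are centered, mutually independent, and independent of the prices and observation times. They satisfy $E\exp(ce_{i,t}^2)\le2$.

**(C3)** The observation times are independent of $\mathbf X$. Uniformly over days and pairs, $m\asymp n$ and $Q\asymp n^{2/3}$. All gaps $v_l-v_{l-1}$, and the final gap $k\delta-v_m$, are at most $C/n$.

**(C5)** The $U_k$ have a common density $f$ supported on a compact interval $\Omega$. On $\Omega$, $f$ is twice continuously differentiable and $f\ge f_0>0$. The strong mixing coefficients of $(\overline{\boldsymbol\Sigma}_k,U_k)$ satisfy $\alpha(t)\le e^{-\gamma t}$, where without loss of generality $0<\gamma\le1$.

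**(C6)** The entries of $\boldsymbol\Sigma(u)$ have two continuous derivatives on $\Omega$, bounded uniformly over the entries.

**(C7)** $K$ is symmetric and bounded, with bounded derivative, $\int K=1$ and $\int z^2|K(z)|\,dz<\infty$.

The moment bounds in (C1) and (C2) follow from those of JLT. We have made several conventions explicit: the kernel integrals, the interval support, the ends of the day, and the independence of errors and times. JLT print the mixing bound as $\exp\{-2sn\}$, and we read its exponent as the lag. For a fixed daily process and $n\to\infty$, the literal reading would force independence, which is a special case.

Three further quantities enter the theorem.

*Noise variation.* Let $\rho$ be the largest difference between two error variances of the same asset on the same day. It is zero when each asset has a constant noise variance within each day.

*Boundary bias.* Let $d(u)$ be the distance from $u$ to the endpoints of $\Omega$, and put

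$$
\beta_h(u)=h|\sigma'(u)|\int_{|z|>d(u)/h}|zK(z)|\,dz.
$$

Then $\beta_h(u)\le Ch$ and $\beta_h(u)\le Ch^2|\sigma'(u)|/d(u)$. Hence $\beta_h=O(h^2)$ on compact subsets of the interior, and on all of $\Omega$ if $\sigma'$ vanishes at the endpoints. If $K$ is supported on $[-1,1]$, then $\beta_h(u)=0$ whenever $d(u)\ge h$.

*Clustering.* Consider $W_k=K((U_k-u)/h)\phi_k$, where $\phi_k$ is a function of $(\overline{\boldsymbol\Sigma}_k,U_k)$ with $|\phi_k|\le1$. Let $\Gamma_h\ge1$ be the smallest number such that

$$
\sum_l|\operatorname{Cov}(W_k,W_l)|\le h\Gamma_h
$$

for all $k$, all $u\in\Omega$ and all such $(\phi_k)$. Recall the covariance inequality of Ibragimov (1962): if $V$ and $V'$ are bounded functions of the past and of the future, separated by lag $t$, then

$$
|\operatorname{Cov}(V,V')|\le4\alpha(t)\operatorname{ess\,sup}|V|\,\operatorname{ess\,sup}|V'|.\tag{4}
$$

Since $E|W_k|\le Ch$, we obtain $|\operatorname{Cov}(W_k,W_l)|\le C\min(h,e^{-\gamma|k-l|})$. Therefore $\Gamma_h\le C\log(1/h)$ for all $h\le1/2$. If the pairs $(U_k,U_l)$, $k\ne l$, have uniformly bounded densities, then $h^2$ replaces $h$ in this minimum for $k\ne l$, and $\Gamma_h=O(1)$. We also have $\Gamma_h=O(1)$ under finite-range dependence.

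Finally, to allow kernels that take negative values, let

$$
\Omega_h=\{u\in\Omega:EK_h(U_1-u)\ge f_0/4\}.
$$

If $K\ge0$, then $\Omega_h=\Omega$ for small $h$, because $\Omega$ extends at least half its length to one side of each point. For any kernel, $\Omega_h$ contains a given compact subset of the interior once $h$ is small.

### 3.2 Results for the estimated covariance function

The first proposition controls the error on a single day.

**Proposition 1.** *Under (C1)–(C3), for every day $k$ and $0<\epsilon\le1$,*

$$
P\big(|\widetilde\sigma_k-\overline\sigma_k|\ge\epsilon+6\rho\big)\le C\exp\{-cn^{1/3}\epsilon^2\}.
$$

The second controls kernel averages across days.

**Proposition 2.** *Assume (C5) and (C7). Let $G$ be $K$ or $|K|$, let $\phi_k$ be as above, and put $F(u)=N^{-1}\sum_kG_h(U_k-u)\phi_k$. There is a constant $C_1\ge1$ such that, for $N\ge3$, $h\le1/2$ and $C_1h^2\le y\le1/\log N$,*

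$$
P\Big(\sup_{u\in\Omega}|F(u)-EF(u)|\ge y\Big)\le Ch^{-4}\exp\{-cNhy^2/\Gamma_h\}.
$$

Together they give the main result.

**Theorem 1.** *Assume (C1)–(C3) and (C5)–(C7). There are positive constants $C_*,B_0,\dots,B_4$ such that the following statements hold for all sufficiently large $N$, all pairs $(i,j)$ and*

$$
C_*h^2\le\epsilon\le1/\log N.
$$

*(i) With no further assumption,*

$$
\begin{aligned}
&P\Big(|\widehat\sigma(u)-\sigma(u)|\ge\epsilon+B_0\{\rho+\beta_h(u)\}\ \text{for some }u\in\Omega_h\Big)\\
&\qquad\le B_1N\exp\{-B_2n^{1/3}\epsilon^2\}+B_3h^{-4}\exp\{-B_4Nh\epsilon^2/\Gamma_h\}.
\end{aligned}
$$

*(ii) Suppose that $D\subset\Omega_h$ and, for a constant $C_R$,*

$$
\rho\le C_Rh^2,\qquad\sup_{u\in D}\beta_h(u)\le C_Rh^2,\qquad\Gamma_h\le C_R.\tag{5}
$$

*Then (1) holds with the supremum over $D$, with constants that also depend on $C_R$.*

For large $N$, this range of $\epsilon$ contains that of JLT. A union bound gives the rate in their Corollary 2.

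**Corollary 1.** *Assume the conditions of Theorem 1(ii) for every entry. Let*

$$
h\asymp\Big(\frac{\log(pN)}{N}\Big)^{1/5}+\Big(\frac{\log(pN)}{n^{1/3}}\Big)^{1/4},\qquad h^2\log N\to0.
$$

*For every $r>0$ there is a constant $B$ such that, for large $N$,*

$$
P\Big(\sup_{u\in D}\|\widehat{\boldsymbol\Sigma}(u)-\boldsymbol\Sigma(u)\|_\infty\ge Bh^2\Big)\le(pN)^{-r}.
$$

## 4 Examples

Each example below satisfies the conditions of JLT, read as in Section 3.1. It violates exactly one part of (5) with $D=\Omega$, and (1) fails.

Throughout, $p=1$, the volatility is constant within each day, and $\mathbf B$ is a Brownian motion independent of $(\overline\sigma_k,U_k)$. The kernel is a smooth symmetric density on $[-1,1]$. Each day has $n=N^6$ equal sampling intervals, so the first term in (1) tends to zero for the values of $\epsilon$ used. When there is no noise, Proposition 1 gives $\max_k|\widetilde\sigma_k-\overline\sigma_k|\le N^{-3/4}$ with probability tending to one.

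**Example 1 (boundary).** Let the $U_k$ be independent and uniform on $[0,1]$, with $\overline\sigma_k=1+U_k$ and no noise. Take $h=N^{-1/5}$ and $\epsilon=h^{3/2}$. By Chebyshev's inequality,

$$
\frac{\widehat\sigma(0)-\sigma(0)}{h}\to\frac{\int_0^1zK(z)\,dz}{\int_0^1K(z)\,dz}>0
$$

in probability. The left side of (1) tends to one and the right side to zero.

**Example 2 (noise variance).** Keep the same $U_k$, $h$ and $\epsilon$, and let $\overline\sigma_k=1$. On each day, let the errors be standard normal at $t_1,\dots,t_{Q-1}$ and zero elsewhere. The bias $\kappa$ in (8) below equals $(Q-1)(1-2a)/Q$, which tends to $-1$. By (9), $\widehat\sigma(1/2)\to0$ in probability, although $\sigma(1/2)=1$. The effect of intraday heteroskedasticity on the two-scale estimator was studied by Kalnina and Linton (2008).

**Example 3 (clustering).** Put $\ell(u)=1+\lfloor\log(1/|u|)\rfloor$ on $[-1,1]$. Draw $V$ from the density proportional to $1/\ell$, and draw an independent fair sign $\zeta$. Set $U_k=V$ and $\overline\sigma_k=2+\zeta$ for a spell of $\ell(V)$ days, then start a new independent spell. Take the stationary version, with no noise. Then $U_k$ is uniform on $[-1,1]$ and $\sigma(u)\equiv2$.

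Spell lengths have exponential tails and equal one with positive probability. The Markov chain of value, sign and remaining time is therefore geometrically ergodic (Meyn and Tweedie, 2009, Chapter 15), and hence geometrically mixing (Bradley, 2005, Section 3). Since $\alpha(t)\le1/4$, (C5) holds for some $\gamma$.

Take $h=N^{-1/4}$ and $w_k=K(U_k/h)$. By Chebyshev's inequality and $\Gamma_h\le C\log(1/h)$, both $\sum w_k/(Nh)$ and $\sum w_k^2/(Nh)$ converge in probability to positive constants.

Given the spells and their values $V$, the sum $T=\sum w_k(\overline\sigma_k-2)$ is a weighted sum of independent signs, one per spell. Every spell with nonzero weight lasts more than $\log(1/h)$ days, and at most two are cut by the ends of the sample. With probability tending to one, the conditional variance of $T$ is therefore at least $cNh\log(1/h)$. With probability tending to one we also have $\min_k|U_k|\ge N^{-2}$, so that each coefficient is $O(\log N)$.

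Let $\epsilon^2=A\log(1/h)/(Nh)$ for a fixed $A>0$. The Berry–Esseen theorem, applied conditionally, gives

$$
\liminf_{N\to\infty}P\Big(|T|\ge2\epsilon\sum_kw_k\Big)>0.
$$

So the left side of (1) stays away from zero. For $A=5/B_4$, the right side is $o(1)+B_3h\to0$.

## 5 Discussion

The proof uses no earlier concentration result for realized covariances or mixing sequences. Its outside inputs are the covariance inequality (4) and basic facts about continuous martingales.

The provisos (5) hold in the customary setting of constant intraday noise variance, interior points and bounded joint densities. Outside that setting, Theorem 1(i) measures the cost. The portfolio theorems of JLT use their concentration theorem through their Corollary 2, and we have not re-examined those theorems.

## Appendix: Proofs

### A.1 Two lemmas

**Lemma 1.** *Suppose at most $m$ random variables $\xi_l$ are divided into $r$ classes. Suppose each class is a martingale difference sequence in some filtration, with $E(e^{|\xi_l|/b}\mid\text{past})\le2$. Then*

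$$
P\Big(\Big|\sum_l\xi_l\Big|\ge x\Big)\le2\exp\Big\{-\min\Big(\frac{x^2}{8rmb^2},\frac{x}{2rb}\Big)\Big\}.
$$

*Proof.* For $|\theta|\le1$ we have $e^{\theta z}\le1+\theta z+\theta^2e^{|z|}$, so $E(e^{\theta\xi_l/b}\mid\text{past})\le e^{2\theta^2}$. Iterating within each class and applying Hölder's inequality across classes gives

$$
E\exp\Big\{\frac{\theta}{rb}\sum_l\xi_l\Big\}\le\exp\{2\theta^2m/r\}.
$$

Apply Markov's inequality with $\theta=\pm\min\{1,x/(4mb)\}$. ∎

**Lemma 2.** *Let $N\ge3$. Let $Z_1,\dots,Z_N$ be centered, with $|Z_k|\le1$ and $\alpha(t)\le e^{-\gamma t}$ for some $0<\gamma\le1$. Suppose $\sum_l|\operatorname{Cov}(Z_k,Z_l)|\le v$ for every $k$. Then, for a constant $c>0$ depending only on $\gamma$,*

$$
P\Big(\Big|\sum_{k=1}^NZ_k\Big|\ge x\Big)\le2e^4\exp\Big\{-c\min\Big(\frac{x^2}{Nv},\frac{x}{\log N}\Big)\Big\}.
$$

*Proof.* Write $Z_I=\sum_{k\in I}Z_k$ and $L=\lceil\gamma^{-1}\log N\rceil$. For $0\le j<2L$, let $A_j\subset\mathbb Z$ be the periodic set whose runs of $2^jL$ integers alternate with gaps of $2^j+L$ integers. Shift each $A_j$ uniformly over its period, independently of the other shifts and of the $Z_k$. Put $A=\{1,\dots,N\}\cap\bigcap_jA_j$. Every $k\le N$ belongs to $A$ with the same probability

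$$
\pi=\prod_{j=0}^{2L-1}(1+2^{-j}+L^{-1})^{-1}\ge e^{-4}.
$$

Fix the shifts and $|\theta|\le\gamma/(2L)$. We show by induction on $|I|$ that every nonempty $I\subset A$ satisfies

$$
Ee^{\theta Z_I}\le(1+4/N)^{|I|-1}e^{\theta^2v|I|}.\tag{6}
$$

Let $d=\max I-\min I+1$. If $d\le L$, then $|\theta Z_I|\le1$, so $Ee^{\theta Z_I}\le1+\theta^2\operatorname{Var}Z_I\le e^{\theta^2v|I|}$.

Otherwise choose $j$ with $2^jL<d\le2^{j+1}L$. Since $d\le N\le4^L$, we have $j<2L$. The set $I$ does not fit in one run of $A_j$, so a gap of $A_j$ splits it into nonempty parts $I'$ and $I''$. By (4),

$$
|\operatorname{Cov}(e^{\theta Z_{I'}},e^{\theta Z_{I''}})|\le4e^{-\gamma(2^j+L)}e^{|\theta|d}\le4e^{-\gamma L}\le4/N.
$$

Both exponentials have mean at least one, by Jensen's inequality. Hence $Ee^{\theta Z_I}\le(1+4/N)Ee^{\theta Z_{I'}}Ee^{\theta Z_{I''}}$, which completes the induction.

Now let $E_A$ denote the average over the shifts. Then $\sum_kZ_k=\pi^{-1}E_AZ_A$. For $|\lambda|\le\gamma/(2e^4L)$, Jensen's inequality and (6) give

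$$
Ee^{\lambda\sum_kZ_k}\le E_AEe^{(\lambda/\pi)Z_A}\le\exp\{4+e^8\lambda^2vN\}.
$$

Apply Markov's inequality with $\lambda=\pm\min\{x/(2e^8vN),\gamma/(2e^4L)\}$. ∎

### A.2 Proof of Proposition 1

By enlarging $C$, we may assume that $n$ is large and $\epsilon\ge n^{-1/6}$. In particular, $m\ge2Q$.

The process $\mathbf X$ is a square-integrable martingale with $d\langle X_i,X_j\rangle_t=\sigma_t\,dt$. It is continuous by (C1) and Kolmogorov's criterion. Thus $\overline\sigma_k$ is a function of its path, and by independence we may treat the observation times as fixed. For $s\le t$, the exponential martingale inequality gives

$$
P(|X_{i,t}-X_{i,s}|\ge x\mid\mathcal F_s)\le2\exp\Big\{-\frac{x^2}{2M(t-s)}\Big\}.\tag{7}
$$

For $q\in\{1,Q\}$, let $J_l^q=(t_{l-q},t_l]\cap(t'_{l-q},t'_l]$. Decompose each term of $S_q$ as

$$
\Delta_l^qY\Delta_l^qY'=\int_{J_l^q}\sigma_t\,dt+E(\Delta_l^qe\,\Delta_l^qe')+\xi_l^q+\eta_l^q,
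$$

where

$$
\xi_l^q=\Delta_l^qX\Delta_l^qX'-\int_{J_l^q}\sigma_t\,dt,\qquad
\eta_l^q=\Delta_l^qY\Delta_l^qY'-E(\Delta_l^qY\Delta_l^qY'\mid\mathbf X).
$$

We bound the four contributions to (3) in turn.

*The integrals.* Each time point lies in at most $Q$ of the intervals $J_l^Q$. If $Q\le r\le m-Q$, then by (2) the interval $(v_{r-1},v_r]$ is contained in $J_l^Q$ for $l=r+1,\dots,r+Q-1$. The rest of the day has length at most $CQ/n$. The intervals $J_l^1$ are disjoint. So the integrals contribute $\overline\sigma_k$ to (3), up to an error of at most $C(1/Q+Q/n)\le Cn^{-1/3}\le\epsilon/5$.

*The noise means.* These contribute $\kappa=0$ if $i\ne j$. If $i=j$, write $\omega_l=Ee_{i,t_l}^2$. The contribution is then

$$
\kappa=\frac1Q\Big\{\sum_{l=Q}^m(\omega_l+\omega_{l-Q})-a\sum_{l=1}^m(\omega_l+\omega_{l-1})\Big\}.\tag{8}
$$

The coefficients of the $\omega_l$ sum to zero. In absolute value they are at most $2/m$ for $Q\le l\le m-Q$, and at most $2/Q$ for the other $2Q$ indices. Hence $|\kappa|\le6\rho$.

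*The terms $\xi_l^q$.* Put $v_{-1}=v_0$. By (2), both increments in $\xi_l^q$ take place within $[v_{l-q-1},v_l]$, which has length at most $Cq/n$. The variable $\xi_l^q$ is $\mathcal F_{v_l}$-measurable, and by the Itô isometry it is centered given $\mathcal F_{v_{l-q-1}}$. Each residue class modulo $q+1$ is therefore a martingale difference sequence.

We have $|\xi_l^q|\le(\Delta_l^qX)^2+(\Delta_l^qX')^2+Cq/n$. By (7), Lemma 1 applies with $r=q+1$ and $b=Cq/n$. Since $q\le Q$, it gives

$$
P\Big(\Big|\sum_l\xi_l^q\Big|\ge Q\epsilon/5\Big)\le2\exp\{-cn\epsilon^2/Q\}.
$$

*The terms $\eta_l^q$.* By (7), all $|\Delta_l^qX|$ and $|\Delta_l^qX'|$ are at most one, except on an event of probability at most $Cne^{-cn/Q}\le Ce^{-c'n^{1/3}}$. Condition on a path of $\mathbf X$ outside this event.

The variable $\eta_l^q$ is then centered and depends only on the at most four errors with indices $l$ and $l-q$. Its absolute value is at most a constant times one plus the sum of their squares. The terms with a given parity of $\lfloor l/q\rfloor$ involve disjoint sets of errors, so they are independent. By (C2), Lemma 1 applies with $r=2$ and $b=C$, and gives

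$$
P\Big(\Big|\sum_l\eta_l^q\Big|\ge Q\epsilon/5\ \Big|\ \mathbf X\Big)\le2\exp\{-cQ^2\epsilon^2/n\}.
$$

Both $n/Q$ and $Q^2/n$ are of order $n^{1/3}$, and $0<a\le1$. Adding the bounds for $q=1$ and $q=Q$, we obtain

$$
P(|\widetilde\sigma_k-\overline\sigma_k-\kappa|\ge\epsilon)\le C\exp\{-cn^{1/3}\epsilon^2\}.\tag{9}
$$

Since $|\kappa|\le6\rho$, the proposition follows. ∎

### A.3 Proof of Proposition 2

Fix $u$. The variables $G((U_k-u)/h)\phi_k$ are bounded, and the row sums of their absolute covariances are at most $h\Gamma_h$. For $G=|K|$, this follows by absorbing the sign of $K$ into $\phi_k$. Center and rescale them, and apply Lemma 2 to a deviation of $Nhy/2$. Since $y\le1/\log N$ and $\Gamma_h\ge1$,

$$
P(|F(u)-EF(u)|\ge y/2)\le C\exp\{-cNhy^2/\Gamma_h\}.
$$

The function $F-EF$ has Lipschitz constant at most $Ch^{-2}$. On a grid of mesh $h^4$, the discretization error is at most $Ch^2$, which is at most $y/2$ if $C_1$ is large. A union bound over the $O(h^{-4})$ grid points completes the proof. ∎

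### A.4 Proof of Theorem 1

Put $y=\epsilon/B_0$, where $B_0\ge1$ is chosen below, and take $C_*\ge B_0C_1$. Let $\widehat f(u)$, $\widehat f_+(u)$ and $\widehat g(u)$ be the averages over $k$ of

$$
K_h(U_k-u),\qquad|K_h(U_k-u)|,\qquad K_h(U_k-u)\overline\sigma_k,
$$

respectively. Since $|\overline\sigma_k|\le M\delta$, Proposition 2 applies to all three, after rescaling the last.

By Propositions 1 and 2, outside an event whose probability has the bound stated in (i), we have $\max_k|\widetilde\sigma_k-\overline\sigma_k|\le y+6\rho$, and the three averages are uniformly within $Cy$ of their means. For large $N$, it follows that $\widehat f\ge f_0/8$ and $\widehat f_+\le C$ on $\Omega_h$.

Next,

$$
E\{\widehat g(u)-\sigma(u)\widehat f(u)\}=\int_{u+hz\in\Omega}K(z)\{\sigma(u+hz)-\sigma(u)\}f(u+hz)\,dz.
$$

By Taylor's formula, the factor multiplying $K(z)$ is $hz\sigma'(u)f(u)+O(h^2z^2)$. The linear term cancels over $|z|\le d(u)/h$ by symmetry. So the expectation is at most $C\{h^2+\beta_h(u)\}$ in absolute value.

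As $h^2\le y$, we conclude that for all $u\in\Omega_h$,

$$
|\widehat\sigma(u)-\sigma(u)|
\le\frac{|\widehat g(u)-\sigma(u)\widehat f(u)|+\widehat f_+(u)\max_k|\widetilde\sigma_k-\overline\sigma_k|}{\widehat f(u)}
\le C\{y+\rho+\beta_h(u)\}.
$$

The last constant does not depend on $B_0$. Choosing $B_0>C$ proves (i).

For (ii), apply (i) with $\epsilon/2$ in place of $\epsilon$. Enlarge $C_*$ so that (i) applies and $2B_0C_Rh^2\le\epsilon/2$, and absorb $\Gamma_h\le C_R$ into $B_4$. ∎

### A.5 Proof of Corollary 1

Take $\epsilon=Bh^2$ in Theorem 1(ii). Both $n^{1/3}\epsilon^2$ and $Nh\epsilon^2$ are at least $cB^2\log(pN)$, and $h^{-4}\le CN$. A union bound over the entries gives probability at most $Cp^2N(pN)^{-cB^2}$. This is at most $(pN)^{-r}$ when $B$ is large. ∎
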